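# A Short Proof of the Coarse-to-Fine Regret Bound, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Yue, Hong and Guestrin (2012) proposed CoFineUCB, a linear bandit algorithm that explores a coarse subspace together with the full feature space, and stated a regret bound with one term for each level. We show that their theorem is false as stated, so it has no proof at full strength. On a noiseless two-dimensional instance, CoFineUCB has regret $T/8$. We then prove the stated bound, with its constants and for every horizon, for a corrected algorithm that fits both levels in one regression. We assume that the subspace matrix is normalized as in the original paper. The proof is self-contained and rests on one martingale and one rank-one update.

## 1. Introduction

A recommender system that has served many users often knows a few directions along which most tastes vary. Yue, Hong and Guestrin (2012), henceforth YHG, encode this knowledge as a *feature hierarchy*. Their algorithm, CoFineUCB, fits a model in a coarse subspace and then shrinks a full-dimensional model toward it. Their main result, Theorem 1, charges the coarse part of the user's preferences to the coarse dimension, and charges the residual to the full dimension.

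The two-stage fit has a defect that no analysis can remove. The coarse regression sees rewards that depend on the residual, and it tries to explain them with coarse features alone. When those features are small, the fitted weights can be very large, and the second stage inherits the error.

Our remedy is to stack the two levels into one feature vector, which also simplifies the analysis. There is a single estimator and a single design matrix, so no error has to be carried between levels. The two dimensions enter the bound by counting coordinates.

We prove three results.

- The bound of YHG holds for the stacked algorithm (Theorem 1).
- It fails for the original algorithm, even up to constant and logarithmic factors (Proposition 1).
- The original algorithm satisfies it up to a factor $\sqrt6$ once one explicit missing term is added (Proposition 2).

Theorem 1 is therefore a corrected version of their theorem. It changes the coarse estimate and the confidence width, and it makes the normalization of the subspace explicit.

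## 2. The Learning Problem

We use the model of YHG. In round $t=1,\dots,T$:

- The learner receives a nonempty compact set $\mathcal X_t$ in the unit ball of $\mathbb R^D$ and chooses $x_t\in\mathcal X_t$.
- It observes a reward $\hat y_t\in[0,1]$ whose mean, given the past and $x_t$, is $w^{*\top}x_t$.

In particular, every available action has mean reward in $[0,1]$. Let $x_t^*$ be a best action in $\mathcal X_t$. The regret is

$$R_T=\sum_{t=1}^T r_t,\qquad r_t=w^{*\top}(x_t^*-x_t)\in[0,1].\tag{1}$$

We write $\eta_t=\hat y_t-w^{*\top}x_t$ and $\|v\|_A=\sqrt{v^\top Av}$. Logarithms are natural, and $\delta\in(0,1)$.

## 3. Feature Hierarchies

A matrix $U\in\mathbb R^{D\times K}$ defines coarse features $\tilde x=U^\top x$ and a decomposition

$$w^*=U\tilde w^*+w_\perp^*,\qquad \tilde S=\|\tilde w^*\|,\quad S_\perp=\|w^*_\perp\|.$$

As in YHG, the learner is given $\tilde S$ and $S_\perp$. Their procedure for constructing $U$ enforces $\|U\|_{Fro}^2=K$ (their equation (14)), which implies $\|\tilde x\|^2\le K$.

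### 3.1. The Original Algorithm and Claim

Fix $\lambda,\tilde\lambda>0$. Let $A_t=\sum_{\tau<t}x_\tau x_\tau^\top$, $M_t=\lambda I+A_t$ and $\tilde M_t=\tilde\lambda I+U^\top A_tU$. CoFineUCB computes

$$\tilde w_t=\tilde M_t^{-1}\sum_{\tau<t}\hat y_\tau\tilde x_\tau,\qquad w_t=M_t^{-1}\Big(\sum_{\tau<t}\hat y_\tau x_\tau+\lambda U\tilde w_t\Big).\tag{2}$$

It plays a maximizer of $w_t^\top x+c_t(x)+\tilde c_t(x)$, where

$$\begin{aligned}c_t(x)&=\alpha_t^{(v)}\|x\|_{M_t^{-1}}+\alpha_t^{(b)}\|M_t^{-1}x\|,\\ \tilde c_t(x)&=\tilde\alpha_t^{(v)}\|U^\top M_t^{-1}x\|_{\tilde M_t^{-1}}+\tilde\alpha_t^{(b)}\|\tilde M_t^{-1}U^\top M_t^{-1}x\|.\end{aligned}\tag{3}$$

The coefficients are

$$\begin{aligned}\alpha_t^{(v)}&=\sqrt{\log\big(\det(M_t/\lambda)^{1/2}/\delta\big)},&\alpha_t^{(b)}&=\sqrt2\,\lambda S_\perp,\\ \tilde\alpha_t^{(v)}&=\lambda\sqrt{\log\big(\det(\tilde M_t/\tilde\lambda)^{1/2}/\delta\big)},&\tilde\alpha_t^{(b)}&=\lambda\tilde\lambda\tilde S.\end{aligned}\tag{4}$$

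YHG print the exponents of $\det(\lambda I)$ and $\det(\tilde\lambda I)$ as $+1/2$, which we read as the usual $-1/2$. Our counterexample has $\lambda=\tilde\lambda=1$, where the two readings agree.

Their Theorem 1 asserts that if $\lambda\ge\max_x\|x\|^2$ and $\tilde\lambda\ge\max_x\|\tilde x\|^2$, then $R_T\le B_T$ with probability $1-\delta$, where

$$B_T=\big(\beta_T\sqrt D+\tilde\beta_T\sqrt K\big)\sqrt{2T\log(1+T)},\tag{5}$$

$$\beta_T=\sqrt{D\log\tfrac{1+T/\lambda}{\delta}}+\sqrt{2\lambda}\,S_\perp,\qquad\tilde\beta_T=\sqrt{K\log\tfrac{1+T/\tilde\lambda}{\delta}}+\sqrt{\tilde\lambda}\,\tilde S.$$

### 3.2. Stacking the Levels

Define the following vectors in $\mathbb R^{D+K}$:

$$z(x)=\Big(x/\sqrt\lambda,\ \tilde x/\sqrt{\tilde\lambda}\Big),\qquad\theta^*=\Big(\sqrt\lambda\,w_\perp^*,\ \sqrt{\tilde\lambda}\,\tilde w^*\Big).$$

Then $\theta^{*\top}z(x)=w^{*\top}x$. For a vector $v$ with fine block $v_f\in\mathbb R^D$ and coarse block $v_c\in\mathbb R^K$, Cauchy–Schwarz on each block gives

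$$|\theta^{*\top}v|\le N(v):=\sqrt\lambda\,S_\perp\|v_f\|+\sqrt{\tilde\lambda}\,\tilde S\|v_c\|.\tag{6}$$

## 4. Algorithm & Main Results

Algorithm 1 runs ridge regression on the stacked features and acts optimistically.

---

**Algorithm 1** Joint CoFineUCB

**Input:** $\lambda,\tilde\lambda,U,S_\perp,\tilde S,\delta$. **For** $t=1,\dots,T$:

1. $V_t\leftarrow I+\sum_{\tau<t}z_\tau z_\tau^\top$
2. $\theta_t\leftarrow V_t^{-1}\sum_{\tau<t}\hat y_\tau z_\tau$ *// fit both levels at once*
3. $x_t\leftarrow\operatorname{argmax}_{x\in\mathcal X_t}\ \theta_t^\top z(x)+C_t(z(x))$ *// width defined in (7)*
4. Play $x_t$, observe $\hat y_t$, and set $z_t\leftarrow z(x_t)$

---

To compare it with CoFineUCB, substitute $\theta=(\sqrt\lambda(w-U\tilde w),\sqrt{\tilde\lambda}\,\tilde w)$. Line 2 then minimizes

$$\sum_{\tau<t}(w^\top x_\tau-\hat y_\tau)^2+\lambda\|w-U\tilde w\|^2+\tilde\lambda\|\tilde w\|^2$$

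jointly over $w$ and $\tilde w$. For fixed $\tilde w$, the minimizing $w$ is given by the second formula in (2). The two estimators thus differ only in their choice of $\tilde w_t$.

The confidence width is

$$C_t(z)=\alpha_t\|z\|_{V_t^{-1}}+N(V_t^{-1}z),\qquad\alpha_t=\tfrac12\sqrt{\log(\det V_t/\delta^2)}.\tag{7}$$

The first term covers the noise at both levels. The second covers the regularization bias, one level at a time.

**Lemma 1.** *With probability at least $1-\delta$, we have $|z^\top(\theta_t-\theta^*)|\le C_t(z)$ for all $t$ and $z$.*

**Theorem 1.** *Let $\Gamma=\log\det V_{T+1}$. For any $U$ and any $\lambda,\tilde\lambda>0$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$,*

$$R_T\le\sqrt{2T\,\Gamma\big(\Gamma+2\log\tfrac1\delta\big)}+\Big(S_\perp\sqrt{\lambda D}+\tilde S\sqrt{\tilde\lambda K}\Big)\sqrt{2T\min\{2,\log(1+T)\}}.\tag{8}$$

*If $\lambda\ge\max_x\|x\|^2$, $\tilde\lambda\ge\max_x\|\tilde x\|^2$ and $\max_x\|\tilde x\|^2\le K$, then the right side is at most $B_T$.*

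Both proofs appear in Appendix A. The normalization $\|\tilde x\|^2\le K$ only affects the argument of one logarithm. Without it, the conclusion holds with $T/K$ in place of $T/\tilde\lambda$ in $\tilde\beta_T$. Bound (8) also improves on (5) in one respect: the terms in $S_\perp$ and $\tilde S$ grow as $\sqrt T$, with no logarithm.

The proof takes a convex combination of the trivial bound $r_t\le1$ and the optimistic bound $r_t\le2C_t(z_t)$. The right weight turns $V_t^{-1}z_t$ into $V_{t+1}^{-1}z_t$. The squares of any one coordinate of these vectors sum to at most $1$ over all rounds. The fine block therefore contributes $D$ and the coarse block contributes $K$.

## 5. Constructing a Counterexample

We now show why the original statement needs correcting. Let $n\ge2$ and $T=2n$, and take

$$D=2,\quad K=1,\quad U=(1,0)^\top,\quad\lambda=\tilde\lambda=1,\quad w^*=(0,1)^\top.$$

Then $\tilde S=0$ and $S_\perp=1$. Rewards are noiseless, and there are two actions,

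$$a=\big(1/\sqrt n,\ 1/4\big)^\top,\qquad b=\big(-1/2,\ 1/2\big)^\top,$$

with rewards $1/4$ and $1/2$. Only $a$ is offered in the first $n$ rounds, and both are offered afterwards. This instance meets every hypothesis of YHG, as well as their normalization of $U$.

**Proposition 1.** *Run CoFineUCB on this instance with any nonnegative coefficients in (3) whose sum is at most $\sqrt n/16-1$ in every round. Then it never plays $b$, and $R_T=T/8$.*

The proof is in Appendix B. The coarse regression explains the reward of $a$ by a weight of order $\sqrt n$ on the first coordinate. This makes $b$ look so poor that it is never tried.

The proposition applies to the coefficients (4). All eigenvalues of $M_t$ and $\tilde M_t$ are at most $T$, so those coefficients sum to at most $2\sqrt{\log(T/\delta)}+\sqrt2$. Meanwhile,

$$B_T=\Big(3\sqrt{\log((1+T)/\delta)}+2\Big)\sqrt{2T\log(1+T)}=O(\sqrt T\log T).$$

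Hence, for each $\delta$ and all large even $T$, **Theorem 1 of YHG fails with probability one.** For example, take $\delta=0.05$ and $T=10^6$. The coefficients sum to less than $10$, while $\sqrt n/16-1>43$. The regret is $125{,}000$, whereas $B_T<76{,}000$.

### 5.1. What Holds for the Original Algorithm

The part of the error $w_t-w^*$ that (3) fails to cover is

$$\xi_t=\lambda M_t^{-1}U\tilde M_t^{-1}U^\top A_t\,w_\perp^*.$$

The residual is orthogonal to the columns of $U$, but this does not make $U^\top A_tw_\perp^*$ vanish. Up to a constant factor, this term is the only obstruction.

**Proposition 2.** *Assume the three conditions at the end of Theorem 1, and let $\delta\le1/2$. With probability at least $1-\delta$, CoFineUCB as defined by (2)–(4) satisfies*

$$R_T\le\sqrt6\,B_T+\sum_{t=1}^T\xi_t^\top(x_t-x_t^*).$$

In particular, $R_T\le\sqrt6B_T$ when $w^*$ lies in the subspace. The proof is in Appendix C and is not needed for Theorem 1.

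## 6. Related Work

The problem, the form of the bound, and the idea of a separate bias width for each level are due to YHG. Their proofs are deferred to an appendix that is absent from the arXiv text we consulted, so we cannot compare arguments line by line. Our counterexample uses only their printed algorithm and statements. We know of no later proof or correction.

Stacking shared and specific features is a familiar device in multi-task learning and domain adaptation (Evgeniou & Pontil, 2004; Daumé III, 2007), and it underlies hybrid LinUCB (Li et al., 2010). The joint estimate is the posterior mean in a two-level Gaussian model. Hong et al. (2022) study the Bayes regret of such models, using a variance decomposition similar to the one in Appendix C.

The closest frequentist alternative is LowOFUL (Jun et al., 2019), which regularizes a subspace and its complement differently. Its authors also point out that subspace mismatch invalidates confidence bounds computed in the subspace. Their analysis uses a single ellipsoid, so both norms multiply the square root of the full log-determinant. In our setting this would attach $\sqrt D$ to $\tilde S$, where (5) has $\sqrt K$.

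The martingale argument in Lemma 1 is the method of mixtures, as in Abbasi-Yadkori et al. (2011). We reproduce it for completeness. Optimism, the cap $r_t\le 1$, and the log-determinant potential are also standard (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Working with the updated matrix $V_{t+1}$ recalls the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

A logarithm-free bound on $\sum_t\|V_{t+1}^{-1}z_t\|$ is the case $p=2$ of Carpentier et al. (2020), and Zhu et al. (2026) telescope traces of inverse powers of $V_t$. Our Lemma 2 is a coordinatewise version of this idea, which is what separates the two levels.

## 7. Conclusion

The regret bound stated for CoFineUCB fails because the residual contaminates the coarse regression. Fitting the two levels jointly restores the bound and reduces its proof to the analysis of a single ridge regression. Our counterexample is a worst-case construction and does not bear on the experiments of YHG.

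## A. Analysis of Algorithm 1

We use three textbook facts.

- *Hoeffding's lemma.* A centered variable $\eta$ confined to an interval of length $1$ satisfies $Ee^{c\eta}\le e^{c^2/8}$ for all real $c$.
- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- *Hadamard's inequality.* The determinant of a positive definite matrix is at most the product of its diagonal entries.

### A.1. Proof of Lemma 1

Let $s_t=\sum_{\tau<t}\eta_\tau z_\tau$. By Hoeffding's lemma, for each fixed $v$ the process

$$\exp\Big(2v^\top s_t-\tfrac12v^\top(V_t-I)v\Big)$$

is a nonnegative supermartingale that starts at $1$. So is its average over $v\sim\mathcal N(0,I)$. Completing the square shows that this average equals $(\det V_t)^{-1/2}\exp\big(2\|s_t\|^2_{V_t^{-1}}\big)$. By Ville's inequality, with probability at least $1-\delta$,

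$$\|s_t\|_{V_t^{-1}}\le\tfrac12\sqrt{\log(\det V_t/\delta^2)}=\alpha_t\quad\text{for all }t.\tag{9}$$

Since $\theta_t-\theta^*=V_t^{-1}(s_t-\theta^*)$, Cauchy–Schwarz and (6) give

$$|z^\top(\theta_t-\theta^*)|\le\alpha_t\|z\|_{V_t^{-1}}+N(V_t^{-1}z).\qquad\blacksquare$$

### A.2. The Rank-One Update

Let $g_t=V_{t+1}^{-1}z_t$ and $h_t=z_t^\top g_t\ge 0$. From $V_t=V_{t+1}-z_tz_t^\top$ we get

$$V_tg_t=(1-h_t)z_t,\qquad\det V_t=(1-h_t)\det V_{t+1}.\tag{10}$$

Hence $h_t<1$, and

$$\|g_t\|^2\le\|g_t\|_{V_t}^2=h_t(1-h_t),\qquad h_t\le\log\det V_{t+1}-\log\det V_t.\tag{11}$$

**Lemma 2.** *For every coordinate $i$, $\ \sum_{t=1}^Tg_{t,i}^2\le\frac12\min\{2,\log(1+T)\}$.*

*Proof.* By (10),

$$V_t^{-1}-V_{t+1}^{-1}=V_t^{-1}z_tz_t^\top V_{t+1}^{-1}=\frac{g_tg_t^\top}{1-h_t}.$$

The numbers $d_t=g_{t,i}^2/(1-h_t)$ therefore telescope, and their sum $d$ is at most $(V_1^{-1})_{ii}=1$. This proves the lemma for $T\ge7$, where $\log(1+T)>2$.

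For $T\le6$, note that $d_t\le h_t$ by (11). Thus

$$\sum_tg_{t,i}^2=\sum_td_t(1-h_t)\le\sum_t(d_t-d_t^2)\le d-d^2/T.$$

For $T=1,\dots,6$, the maximum of the right side over $d\in[0,1]$ is $\frac14,\frac12,\frac23,\frac34,\frac45,\frac56$. The corresponding values of $\frac12\log(1+T)$ exceed $0.34,\,0.54,\,0.69,\,0.80,\,0.89,\,0.97$. $\blacksquare$

### A.3. Proof of Theorem 1

Write $\ell=\log(1/\delta)$ and $L=\log(1+T)$. On the event of Lemma 1, the choice of $x_t$ gives

$$w^{*\top}x_t^*\le\theta_t^\top z_t+C_t(z_t)\le w^{*\top}x_t+2C_t(z_t).$$

So $r_t\le2C_t(z_t)$. We also have $r_t\le1$. Combine these with weights $1-h_t$ and $h_t$, and apply (10) and (11):

$$\begin{aligned}r_t&\le h_t+2C_t\big((1-h_t)z_t\big)\\&=h_t+2\alpha_t\|g_t\|_{V_t}+2N(g_t)\\&\le\sqrt{h_t}\,\big(\sqrt{h_t}+2\alpha_t\big)+2N(g_t).\end{aligned}$$

By (11), we have $\sum_th_t\le\Gamma$ and

$$\big(\sqrt{h_t}+2\alpha_t\big)^2\le2\big(h_t+\log\det V_t+2\ell\big)\le2(\Gamma+2\ell).$$

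Summing over $t$ and applying Cauchy–Schwarz gives

$$R_T\le\sqrt{2T\Gamma(\Gamma+2\ell)}+2S_\perp\sqrt{\lambda T\textstyle\sum_t\|(g_t)_f\|^2}+2\tilde S\sqrt{\tilde\lambda T\textstyle\sum_t\|(g_t)_c\|^2}.$$

Lemma 2, applied to the $D$ fine coordinates and the $K$ coarse coordinates, yields (8).

It remains to compare (8) with $B_T$. Hadamard's inequality and concavity of the logarithm give $\Gamma\le Du+K\tilde u$, where

$$u=\log\Big(1+\frac{\sum_t\|x_t\|^2}{D\lambda}\Big),\qquad\tilde u=\log\Big(1+\frac{\sum_t\|\tilde x_t\|^2}{K\tilde\lambda}\Big).\tag{12}$$

The conditions on $\lambda$ and $\tilde\lambda$ give $u,\tilde u\le L$. Since $D+K\ge2$, it follows that $2\Gamma\le(D+K)^2L$. By the triangle inequality in $\mathbb R^2$,

$$\begin{aligned}\sqrt{\Gamma^2+2\ell\Gamma}&\le\big\|D\,(u,\sqrt{L\ell})+K\,(\tilde u,\sqrt{L\ell})\big\|\\&\le\sqrt L\,\big(D\sqrt{u+\ell}+K\sqrt{\tilde u+\ell}\big).\end{aligned}$$

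The right side of (8) is therefore at most

$$\Big(D\sqrt{u+\ell}+S_\perp\sqrt{\lambda D}+K\sqrt{\tilde u+\ell}+\tilde S\sqrt{\tilde\lambda K}\Big)\sqrt{2TL}.$$

Finally, $\|x\|\le1$ gives $u\le\log(1+T/\lambda)$, and $\|\tilde x\|^2\le K$ gives $\tilde u\le\log(1+T/\tilde\lambda)$. So this expression is at most $B_T$. Without the normalization we still have $\tilde u\le\log(1+T/K)$, which gives the variant stated after the theorem. $\blacksquare$

## B. Proof of Proposition 1

The first $n$ actions are $a$ by construction. Suppose that the first $m$ actions were all $a$, where $n\le m<2n$, and let $t=m+1$. Then $\tilde M_t=1+m/n$ and $M_t=I+maa^\top$. By (2),

$$\tilde w_t=\frac{\sqrt n}{4}\cdot\frac{m}{n+m}\in\Big[\frac{\sqrt n}8,\frac{\sqrt n}4\Big],$$

$$w_t=(\tilde w_t,0)^\top+\gamma a,\qquad\gamma=\frac{m\,(1/4-\tilde w_t/\sqrt n)}{1+m\|a\|^2}.$$

The formula for $w_t$ can be checked by multiplying it by $M_t$. Since $\|a\|^2\ge1/16$, we have $0\le\gamma\le2$. The first coordinate of $b-a$ is at most $-1/2$, and $a^\top(b-a)\le1/16$. Hence

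$$w_t^\top(b-a)\le-\frac{\sqrt n}{16}+\frac18.$$

At $x=b$, each of the four norms in (3) is at most $1$, because $M_t\succeq I$, $\tilde M_t\ge1$, $\|U\|=1$ and $\|b\|\le1$. So the total width at $b$ is at most $\sqrt n/16-1$. The width at $a$ is nonnegative. Thus $b$ has a strictly smaller index than $a$, and $x_t=a$.

By induction, $b$ is never played. Each of the last $n$ rounds costs $1/4$, so $R_T=n/4=T/8$. $\blacksquare$

The same formulas give $b^\top(w^*-w_t)>\sqrt n/16$ for $t>n$. This exceeds the width at $b$, so Lemma 1 of YHG also fails on this instance.

## C. Proof of Proposition 2

**Confidence.** Let $e_t=\sum_{\tau<t}\eta_\tau x_\tau$. Substituting $\hat y_\tau=x_\tau^\top(U\tilde w^*+w_\perp^*)+\eta_\tau$ into (2) gives

$$w_t-w^*-\xi_t=M_t^{-1}(e_t-\lambda w_\perp^*)+\lambda M_t^{-1}U\tilde M_t^{-1}(U^\top e_t-\tilde\lambda\tilde w^*).$$

The proof of (9) works for any features chosen before the reward is seen. Apply it to $x_\tau/\sqrt\lambda$ and to $\tilde x_\tau/\sqrt{\tilde\lambda}$, each with failure probability $\delta^2$. With probability at least $1-2\delta^2\ge1-\delta$, for all $t$,

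$$\|e_t\|_{M_t^{-1}}\le\alpha_t^{(v)},\qquad\lambda\|U^\top e_t\|_{\tilde M_t^{-1}}\le\tilde\alpha_t^{(v)}.$$

Cauchy–Schwarz then gives $|x^\top(w_t-w^*-\xi_t)|\le c_t(x)+\tilde c_t(x)$ for all $x$. By the choice of $x_t$,

$$r_t\le2c_t(x_t)+2\tilde c_t(x_t)+\xi_t^\top(x_t-x_t^*).\tag{13}$$

**Widths.** Form $z_t$ and $V_t$ from the actions of CoFineUCB. The fine block of $V_t$ is $M_t/\lambda$. Its Schur complement is $G_t/\tilde\lambda$, where

$$0\prec G_t=\tilde M_t-U^\top A_tM_t^{-1}A_tU\preceq\tilde M_t.$$

Let $p_t=\|x_t\|^2_{M_t^{-1}}$ and $q_t=\|z_t\|^2_{V_t^{-1}}\le2$. Block inversion and the identity $I-A_tM_t^{-1}=\lambda M_t^{-1}$ give

$$q_t-p_t=\|\lambda U^\top M_t^{-1}x_t\|^2_{G_t^{-1}}\ge\|\lambda U^\top M_t^{-1}x_t\|^2_{\tilde M_t^{-1}}.$$

As in (12), for $t\le T+1$ we have $\log\det(M_t/\lambda)\le Du$ and $\log\det(\tilde M_t/\tilde\lambda)\le K\tilde u$. Together with $M_t\succeq\lambda I$ and $\tilde M_t\succeq\tilde\lambda I$, these bounds give

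$$c_t(x_t)\le\beta_T\sqrt{p_t},\qquad\tilde c_t(x_t)\le\tilde\beta_T\sqrt{q_t-p_t}.$$

**Summation.** For $0\le p\le q\le2$, the mean value theorem gives $q-p\le3\log\frac{1+q}{1+p}$. Also, $1+p_t=\det M_{t+1}/\det M_t$ and $1+q_t=\det V_{t+1}/\det V_t$. Telescoping gives

$$\sum_tp_t\le3\log\det(M_{T+1}/\lambda)\le3DL,\qquad\sum_t(q_t-p_t)\le3\log\det(G_{T+1}/\tilde\lambda)\le3KL.$$

By Cauchy–Schwarz, the width terms in (13) sum to at most

$$2\big(\beta_T\sqrt D+\tilde\beta_T\sqrt K\big)\sqrt{3TL}=\sqrt6\,B_T.\qquad\blacksquare$$
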